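# A bundle-filter method without restoration, and its worst-case complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** The bundle-filter method of Karas, Ribeiro, Sagastizábal and Solodov for nonsmooth convex constrained optimization calls a restoration phase when a candidate passes the descent test but is forbidden by the filter. We show that such a candidate can simply be accepted. Assume the Slater condition, bounded serious iterates, and proximal parameters between fixed positive bounds. Then every accumulation point of the resulting method is a solution, and accuracy $\varepsilon$ is reached in $O(\varepsilon^{-3/2})$ serious steps and $O(\varepsilon^{-7/2})$ oracle calls. Both exponents are attained in high dimension when the bundle is restarted after each serious step, whereas the descent test alone needs only $O(\varepsilon^{-1})$ steps and $O(\varepsilon^{-3})$ calls. A margin in the filter update removes this loss up to a logarithm. For Lipschitz data and iterates in a fixed ball, the proximal parameter $\varepsilon$ gives $O(\varepsilon^{-2}\log(1/\varepsilon))$ calls.

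**Keywords** Nonsmooth convex optimization · Bundle methods · Filter methods · Restoration phase · Worst-case complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le 0, \tag{1}$$

with $f,c:\mathbb R^n\to\mathbb R$ convex. At any point, an oracle returns the value and one subgradient of each function. Infeasibility is measured by $c^+=\max\{c,0\}$. A point $x$ is an *$\varepsilon$-solution* if $c(x)\le\varepsilon$ and $f(x)$ exceeds the optimal value by at most $\varepsilon$.

Following Auslender [1], Sagastizábal and Solodov [14] solve (1) by proximal bundle steps on the improvement function

$$h_x(y)=\max\{f(y)-f(x),\,c(y)\},$$

where $x$ is the current serious iterate. Karas, Ribeiro, Sagastizábal and Solodov [9] generate candidates in the same way, but judge them with a filter, in the sense of Fletcher and Leyffer [5]. They prove that, under the Slater condition, a bounded sequence of serious iterates has at least one optimal accumulation point.

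The two acceptance criteria can disagree: a candidate may give sufficient descent for $h_x$ and yet be forbidden by the filter. In that event, the method of [9] discards it and calls a separate *restoration* procedure to reduce infeasibility. Its authors regard this step as apparently necessary for the analysis, although it never occurred in their experiments.

We ask what happens if the disagreement is settled in favour of the candidate. Neither of the existing convergence arguments then applies, because filter steps destroy the monotonicity used in [14], and descent steps enter the region forbidden in [9]. Under the Slater condition and boundedness of the serious iterates, we prove the following. In the first three items the proximal parameters stay between fixed positive bounds.

- Restoration is unnecessary. Without it, *all* accumulation points are solutions (Theorem 1).
- An $\varepsilon$-solution is found in $O(\varepsilon^{-3/2})$ serious steps and $O(\varepsilon^{-7/2})$ oracle calls. With a margin in the filter update, the bounds become $O(\varepsilon^{-1}\log(1/\varepsilon))$ and $O(\varepsilon^{-3}\log(1/\varepsilon))$ (Theorem 2).
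- Without the margin, the exponents $3/2$ and $7/2$ are attained for all values of the acceptance parameters (Theorem 4). The example has high dimension and restarts the bundle after serious steps. The standard conditions on bundle models allow this, but the particular bundle management of [9] does not do it.
- For Lipschitz data, iterates in a fixed ball, and proximal parameter $\varepsilon$, the method needs $O(\varepsilon^{-2}\log(1/\varepsilon))$ calls (Theorem 3). This is within a logarithm of the dimension-free lower bound for black-box methods [13].

For unconstrained problems, the proximal bundle method needs $O(\varepsilon^{-3})$ calls with a fixed proximal parameter [10], and $O(\varepsilon^{-2})$ with a tuned one [3]. The first bound extends to the descent test of [14] (Remark 1 below). Thus the filter of [9] can cost a factor $\varepsilon^{-1/2}$ relative to this bound, and no more.

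Other nonsmooth filter methods are given in [4,8]. To our knowledge, no complexity bound has been published for a method of this family. Such bounds are known for constrained level methods, which use no filter; see [11] and, for recent developments, [12]. For smooth problems, Gould, Loh and Robinson [7] avoid restoration by means of an exact penalty function, whereas no penalty parameter appears here. The filter update of [9] comes from Gonzaga, Karas and Vanti [6], who also show that a slightly larger filter makes all accumulation points stationary in the smooth case. Our margin is a variant of their idea, although Theorem 1 does not need it.

Section 2 states the method. Convergence is proved in Sect. 3 and the complexity bounds in Sect. 4. Section 5 contains the worst-case example.

We use the Euclidean inner product and norm, write $t^+=\max\{t,0\}$, and denote the $\delta$-subdifferential by $\partial_\delta$.

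## 2 Description of the algorithm

Serious iterates are denoted by $x^k$ and candidates by $y^\ell$, with $y^0=x^0$. We set $h_k=h_{x^k}$ and $c_k=c^+(x^k)=h_k(x^k)$.

### 2.1 The bundle technique

The *cut* of $h_k$ at $y$ is the oracle's linearization at $y$ of $f-f(x^k)$ if $f(y)-f(x^k)\ge c(y)$, and of $c$ otherwise. Given a model $\psi_\ell$ and a parameter $\mu_\ell\in[\underline\mu,\overline\mu]\subset(0,\infty)$, let

$$y^\ell=\arg\min_y\Big\{\psi_\ell(y)+\frac{\mu_\ell}2\|y-x^k\|^2\Big\},\qquad \delta_\ell=c_k-\psi_\ell(y^\ell)-\frac{\mu_\ell}2\|y^\ell-x^k\|^2. \tag{2}$$

The *aggregate function* is $\hat l_\ell=\psi_\ell(y^\ell)+\langle\hat g^\ell,\cdot-y^\ell\rangle$, where $\hat g^\ell=\mu_\ell(x^k-y^\ell)\in\partial\psi_\ell(y^\ell)$. We impose the usual conditions on the models; compare [2] and [3, Assumption A].

- **(M1)** $\psi_\ell\le h_k$, and $\psi_\ell$ is a finite maximum of affine functions whose gradients are convex combinations of subgradients already returned by the oracle.
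- **(M2)** $\psi_\ell$ majorizes the cut of $h_k$ at $y^{\ell-1}$.
- **(M3)** If iteration $\ell-1$ was a null step, then $\psi_\ell\ge\hat l_{\ell-1}$ and $\mu_\ell\ge\mu_{\ell-1}$.

The models of [9] satisfy these conditions for every bundle size. So does the *minimal model*, which consists of the cut in (M2) and, after a null step only, the aggregate function. Since $\hat l_\ell\le h_k$, we have

$$\hat g^\ell\in\partial_{\delta_\ell}h_k(x^k),\qquad \mu_\ell\|y^\ell-x^k\|^2\le2\delta_\ell. \tag{3}$$

### 2.2 Filter strategy

For $\alpha_f,\alpha_c\in(0,1)$, the iterate $x^k$ defines the region

$$\mathcal R_k=\{x\mid f(x)\ge f(x^k)-\alpha_fc_k,\ \ c^+(x)\ge\alpha_cc_k\}.$$

This region is forbidden while $x^k$ is current. It joins the permanently forbidden region $\mathcal F_k$ unless the step from $x^k$ reduces $f$ by more than $\beta c_k$. The rule of [9] has margin $\beta=0$. As in [5], we allow an optional upper bound $U$ on infeasibility.

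### 2.3 Statement of the algorithm

**Algorithm 1**

**Step 0.** `Initialization.` Choose $m_1,m_2,\alpha_f,\alpha_c\in(0,1)$, $\beta\in[0,\alpha_f]$, $x^0\in\mathbb R^n$ and $U\in(c_0,+\infty]$. Call the oracle at $x^0$. Set $\mathcal F_0=\{x\mid c^+(x)\ge U\}$, $k=0$, $\ell=1$.

**Step 1.** `Subproblem.` Choose $\psi_\ell,\mu_\ell$ satisfying (M1)–(M3) and compute (2). If $\delta_\ell=0$, stop. Otherwise, call the oracle at $y^\ell$.

**Step 2.** `Filter test.` Go to Step 4 if $y^\ell\notin\mathcal F_k\cup\mathcal R_k$ and at least one of the following holds:

$$c_k>m_2\delta_\ell, \tag{4}$$

$$f(y^\ell)\le f(x^k)+c_k-m_1\delta_\ell. \tag{5}$$

**Step 3.** `Descent test.` Go to Step 4 if

$$h_k(y^\ell)\le c_k-m_1\delta_\ell. \tag{6}$$

Otherwise, increase $\ell$ by one and go to Step 1 (null step).

**Step 4.** `Serious step.` Set $x^{k+1}=y^\ell$ and $\Delta_k=\delta_\ell$. If $f(x^{k+1})<f(x^k)-\beta c_k$, set $\mathcal F_{k+1}=\mathcal F_k$ (*$f$-iteration*). Otherwise, set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal R_k$ (*$c^+$-iteration*). Increase $k$ and $\ell$ by one and go to Step 1.

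For $\beta=0$ and $U=+\infty$, these are the rules of [9], except that there (6) leads to restoration.

Step 3 cannot be replaced by a null step. Take $f(x)=-\lambda x$ and $c(x)=x$ on $\mathbb R$, with $\lambda\ge\alpha_c/(1-\alpha_c)$, $\mu_\ell\equiv1$, the minimal model, and a small $x^0>0$. After one null step the model equals $h_0$, and the candidate is $\lambda x^0/(1+\lambda)\in\mathcal R_0$. Further null steps would return this forbidden point forever.

## 3 Convergence analysis

In Sects. 3 and 4 we assume the following.

**(A)** There are $\hat x$ and $\sigma>0$ with $c(\hat x)\le-\sigma$, and $\{x^k\}$ is bounded.

Let $X$ be a closed ball, of diameter $D$, whose interior contains $\hat x$ and the closure of $\{x^k\}$. By (M2), the first value of $\delta_\ell$ at $x^k$ is at most $\|g\|^2/(2\underline\mu)$, where $g$ is the gradient of the cut at $x^k$. By (M3), $\delta_\ell$ does not increase along null steps. So the candidates are bounded, by (3). Let $L$ bound the norms of the subgradients of $f$ and $c$ on $X$ and at all candidates.

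Let $\bar x$ minimize $f$ over the feasible points of $X$. The proof of Theorem 1 will show that $\bar x$ solves (1). Define

$$u_k=f(x^k)-f(\bar x),\quad p_k=u_k-u_{k+1},\quad r_k=\max\{u_k,c_k\},\quad\Lambda=1+LD/\sigma.$$

Note that $r_k$ and $|p_k|$ are at most $LD$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $L,D,\sigma,\underline\mu,\overline\mu,m_1,m_2,\alpha_f,\alpha_c$.

The first lemma does not involve the filter. Items (ii) and (iii) adapt standard unconstrained estimates [3,10].

**Lemma 1** *The following statements hold.*

(i) *$u_k\ge-(\Lambda-1)c_k$, and hence $|u_k|\le\Lambda r_k$.*

(ii) *Every candidate generated at $x^k$ satisfies*
$$\delta_\ell\ge\frac{r_k}{2\Lambda}\min\Big\{1,\frac{r_k}{\Lambda\mu_\ell D^2}\Big\}\gtrsim r_k^2.$$

(iii) *If $y^\ell$ is the $j$th candidate generated at $x^k$, then $j\delta_\ell\le 8L^2/((1-m_1)^2\underline\mu)$.*

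(iv) *Whenever $x^N$ exists, $\sum_{k<N}r_k\lesssim1+\sum_{k<N}\Delta_k$.*

*Proof* (i) The point $(\sigma x^k+c_k\hat x)/(\sigma+c_k)\in X$ is feasible. Convexity of $f$ gives $\sigma u_k+c_kLD\ge0$.

(ii) We construct $z\in X$ with

$$h_k(z)\le c_k-r_k/\Lambda. \tag{7}$$

If $r_k=c_k$, take $z=x^k+(\bar x-x^k)/\Lambda$. By convexity and (i), both $c(z)$ and $f(z)-f(x^k)$ are at most $(1-1/\Lambda)c_k$.

Otherwise $r_k=u_k$, and we take $z=\bar x+s(\hat x-\bar x)$ with $s=r_k/(\sigma+LD)$. Then $c(z)\le-s\sigma=-r_k/\Lambda$ and $f(z)-f(x^k)\le-r_k+sLD=-r_k/\Lambda$.

Testing (2) at $x^k+t(z-x^k)$ gives $\delta_\ell\ge tr_k/\Lambda-\mu_\ell t^2D^2/2$ for $t\in[0,1]$. Choose $t$ equal to the minimum in the statement.

(iii) At a null step, (6) fails, so $h_k(y^\ell)-\hat l_\ell(y^\ell)\ge(1-m_1)\delta_\ell$. The next model majorizes the convex combination of $\hat l_\ell$ and the new cut with weights $1-\gamma$ and $\gamma$. Their gradients differ by at most $2L$ in norm. Minimizing this combination plus the proximal term gives

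$$\delta_{\ell+1}\le\delta_\ell-\gamma(1-m_1)\delta_\ell+2\gamma^2L^2/\underline\mu.$$

Since $\delta_\ell\le L^2/(2\underline\mu)$, we may take $\gamma=(1-m_1)\underline\mu\delta_\ell/(4L^2)$. Then $\delta_{\ell+1}\le\delta_\ell-\kappa\delta_\ell^2$ with $\kappa=(1-m_1)^2\underline\mu/(8L^2)$. Thus $1/\delta_\ell$ starts above $\kappa$ and grows by at least $\kappa$ at each null step.

(iv) Let $\hat g,\mu$ correspond to the accepted candidate. By (3) and (7), $\langle\hat g,z-x^k\rangle\le\Delta_k-r_k/\Lambda$. In the first case above, $\bar x-x^k=\Lambda(z-x^k)$. In the second, $\|\hat g\|\,\|z-\bar x\|\lesssim\sqrt{\Delta_k}\,r_k\lesssim\Delta_k$ by (ii). In both cases, $\langle\hat g,\bar x-x^k\rangle\le C\Delta_k-r_k/\Lambda$ for a constant $C$. Therefore

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\frac{2r_k}{\Lambda\overline\mu}+\frac{2(C+1)}{\underline\mu}\Delta_k,$$

and we sum over $k<N$. □

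We now classify the serious steps. Step $k$ is an *objective step* if it passes the filter test and $p_k>\alpha_fc_k$. Otherwise it is a *feasibility step*. Every objective step is an $f$-iteration.

A *run* is a maximal block of consecutive feasibility steps. The first $c^+$-iteration of a run, if there is one, is called *leading*. The part of the run from that iteration onwards is its *tail*.

Item (iv) below is the reason why restoration is unnecessary. Iterates may enter the forbidden region, but leading iterations always start outside it.

**Proposition 1** *Every serious step satisfies*

$$\min\{m_1,m_2\}\,\Delta_k\le c_k+p_k^+. \tag{8}$$

*Moreover:*

(i) *At an objective step, $c_k+\Delta_k\lesssim p_k$ and $c_{k+1}\lesssim\sqrt{p_k}$.*

(ii) *At a $c^+$-iteration, $\Delta_k\lesssim c_k$ and $|u_k|+|u_{k+1}|\lesssim\sqrt{c_k}$.*

(iii) *At a feasibility step, $\Delta_k\lesssim c_k-c_{k+1}$.*

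(iv) *If iteration $j$ is leading, then $x^j\notin\mathcal F_j$.*

*In the first estimate of each of (i)–(iii), the constant depends only on $m_1,m_2,\alpha_f,\alpha_c$.*

*Proof* Since (6) implies (5), every accepted candidate satisfies (4) or (5). This gives (8), and with it the first estimates in (i) and (ii).

By (3), the values of $f$ and $c^+$ change by $\lesssim\sqrt{\Delta_k}$ in step $k$. This completes (i), because $p_k\le LD$. It also completes (ii), because $|u_k|\lesssim r_k\lesssim\sqrt{\Delta_k}$. In particular, $c_k>0$ at every $c^+$-iteration, so $\mathcal F_k$ never contains a feasible point.

(iii) Suppose that the step passes the filter test. Then $p_k\le\alpha_fc_k$ and $x^{k+1}\notin\mathcal R_k$ give $c_{k+1}<\alpha_cc_k$, and (8) gives the claim.

Otherwise, (6) holds and $x^{k+1}\in\mathcal F_k\cup\mathcal R_k$. If $x^{k+1}$ were feasible, it would lie in $\mathcal R_k$. This would force $c_k=0$ and $p_k\le0$, contradicting (8). Hence $c_{k+1}=c(x^{k+1})\le c_k-m_1\Delta_k$.

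(iv) The run starts at an index $i$ which is zero or follows an objective step, so $x^i\notin\mathcal F_i$. Steps $i,\dots,j-1$ reduce both $f$ and $c^+$ and leave the forbidden region unchanged. They therefore cannot enter it. □

**Proposition 2** *For $\eta>0$, let $\mathcal L(\eta)$ be the set of leading iterations $j$ with $c_j\ge\eta$. Then*

$$|\mathcal L(\eta)|\lesssim\eta^{-1/2},\qquad\sum_{j\in\mathcal L(\eta)}\sqrt{c_j}\lesssim\log(2+1/\eta). \tag{9}$$

*For every $A\ge1$ we also have, with a constant independent of $\underline\mu$ and $\overline\mu$,*

$$\big|\{j\in\mathcal L(\eta): |u_j|\le Ac_j\}\big|\lesssim A\log(2+1/\eta). \tag{10}$$

*Proof* Divide $(0,LD]$ into bands $(\alpha_c\rho,\rho]$, where $\rho=LD,\ \alpha_cLD,\ \alpha_c^2LD,\dots$ Let $i<j$ be leading iterations with $c_i,c_j$ in the same band. Then $c_j>\alpha_cc_i$, while $x^j\notin\mathcal R_i$ by Proposition 1(iv). Hence $u_j<u_i-\alpha_f\alpha_c\rho$.

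The band therefore contains at most $1+2R/(\alpha_f\alpha_c\rho)$ leading iterations with $|u_j|\le R$. For (9), Proposition 1(ii) allows $R\lesssim\sqrt\rho$. For (10), take $R=A\rho$. Now sum over the bands with $\rho\ge\eta$. □

**Theorem 1** *Assume (A). If Algorithm 1 makes finitely many serious steps, the last serious iterate solves (1). Otherwise, $c^+(x^k)\to0$, $f(x^k)$ tends to the optimal value, and every accumulation point of $\{x^k\}$ solves (1).*

*Proof* In the finite case, Lemma 1(ii) and (iii) give $r_k=0$ at the last iterate. In the infinite case we show that $\Delta_k\to0$. If some run is infinite, this follows from Proposition 1(iii). So let all runs be finite.

Since $c_k$ decreases along a run, (9) shows that only finitely many $c^+$-iterations have $c_j\ge\eta$, for any $\eta>0$. If there are infinitely many $c^+$-iterations, Proposition 1(ii) gives $u_j\to0$ and $u_{j+1}\to0$ along them. As $u_k$ decreases at all other steps, $u_k\to0$. If there are finitely many, $\{u_k\}$ is bounded and eventually decreasing. In either case, $p_k\to0$.

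By Proposition 1(i), $c_{k+1}\to0$ along the infinitely many objective steps. Since $c_k$ decreases at all other steps, $c_k\to0$. Now (8) gives $\Delta_k\to0$.

Lemma 1 yields $r_k\to0$ and $u_k\to0$. So every accumulation point, or the last iterate, minimizes $f$ over the feasible part of $X$. It is interior to $X$ and therefore solves (1), by convexity. Consequently, so does $\bar x$. □

The boundedness in (A) is automatic if the feasible set is bounded and $U$ is finite. Indeed, the filter test and Proposition 1(iii) keep all serious iterates in the bounded set $\{c<U\}$.

## 4 Complexity analysis

Fix $\varepsilon\in(0,1/2]$. Let $N$ be the first index with $r_N\le\varepsilon$, so that $x^N$ is an $\varepsilon$-solution. In this section only steps $k<N$ are considered, and runs and tails are truncated accordingly.

By Lemma 1(iv), we need to bound $\sum\Delta_k$. The difficulty is that an objective step may raise infeasibility to order $\sqrt{p_k}$, after which (4) admits values of $\Delta_k$ of that order. The main part of the next proof counts such events.

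**Theorem 2** *Assume (A).*

(i) *For every $\beta\in[0,\alpha_f]$, we have $N\lesssim\varepsilon^{-3/2}$, and the number of oracle calls needed to obtain $x^N$ is $\lesssim\varepsilon^{-7/2}$.*

(ii) *If $\beta>0$, these bounds improve to $\beta^{-1}\varepsilon^{-1}\log(1/\varepsilon)$ and $\beta^{-1}\varepsilon^{-3}\log(1/\varepsilon)$.*

*Proof* For $k<N$, Lemma 1 shows that $\Delta_k\gtrsim\varepsilon^2$ and that step $k$ takes $\lesssim\varepsilon^{-2}$ calls. It thus suffices to bound $N$. Note also that $c_j\gtrsim\varepsilon^2$ at each $c^+$-iteration.

Consider a tail whose first and last $c^+$-iterations are $j$ and $j'$. The net increase of $u_k$ over the tail is at most $u_{j'+1}-u_j\lesssim\sqrt{c_j}$, by Proposition 1(ii). Telescoping and (9) give

$$\sum_{k\text{ outside tails}}p_k\lesssim\log(1/\varepsilon). \tag{11}$$

All steps in this sum are $f$-iterations, so its terms are positive.

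(ii) Outside tails, $p_k>\beta c_k$, and (8) gives $\Delta_k\lesssim p_k/\beta$. Over a tail starting at $j$, Proposition 1(iii) gives $\sum\Delta_k\lesssim c_j\lesssim\sqrt{c_j}$. By Lemma 1(iv), (9) and (11), $N\varepsilon\lesssim\beta^{-1}\log(1/\varepsilon)$.

(i) Each run starts at zero or just after an objective step. So Lemma 1(iv), Proposition 1 and (11) provide a constant $C\ge1$ such that

$$\sum_{k<N}r_k\le C\Big(\log(1/\varepsilon)+\sum_{k\text{ objective}}c_{k+1}\Big).$$

Call an objective step a *spike* if $c_{k+1}>r_k/(2C)$. The other objective steps contribute at most half of the left-hand side, whence

$$N\varepsilon\lesssim\log(1/\varepsilon)+\sum_{k\text{ spike}}c_{k+1}. \tag{12}$$

Group the spikes into classes $q<c_{k+1}\le2q$, where $q=2^i\varepsilon/(2C)\le LD$ and $i\ge0$. By Lemma 1(i) and Proposition 1(i), a spike of class $q$ satisfies

$$-2\Lambda q\le u_{k+1}\le4Cq,\qquad p_k\ge2\kappa q^2, \tag{13}$$

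for a constant $\kappa>0$. Let $k<k'$ be consecutive spikes of this class, and put $w=u_{k+1}-u_{k'+1}$. We count such pairs in three cases. The intervals $(k,k')$ of different pairs are disjoint.

*Case 1: $w\le0$.* Then $u_{k'}>u_{k+1}$, so $(k,k')$ contains a $c^+$-iteration. The first one, $j$, is leading, and $u_j\le u_{k+1}\le u_{k'+1}$. Step $k'$ passes the filter test, so $x^{k'+1}\notin\mathcal R_j$. This forces $c_j>c_{k'+1}>q$, and therefore $-\Lambda c_j\le u_j\le4Cc_j$. By (10), there are $\lesssim\log(1/\varepsilon)$ such pairs.

*Case 2: $w>\kappa q^2$.* The pairs of Case 1 split the class into $\lesssim\log(1/\varepsilon)$ blocks. Within a block, the values $u_{k+1}$ decrease and, by (13), lie in an interval of length $\lesssim q$. So there are $\lesssim q^{-1}\log(1/\varepsilon)$ such pairs.

*Case 3: $0<w\le\kappa q^2$.* Then $u_{k'}-u_{k+1}=p_{k'}-w\ge\kappa q^2$. The first and last $c^+$-iterations $j,j'$ in $(k,k')$ thus satisfy $u_{j'+1}-u_j\ge\kappa q^2$. By Proposition 1(ii), $\max\{c_j,c_{j'}\}\gtrsim q^4$. The leading iteration of the corresponding run lies in $(k,k')$ and has infeasibility $\gtrsim\max\{q^4,\varepsilon^2\}$. By (9), there are $\lesssim\min\{q^{-2},\varepsilon^{-1}\}$ such pairs.

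Summing over the classes, we obtain

$$\sum_{k\text{ spike}}c_{k+1}\lesssim\sum_q\Big(\log\frac1\varepsilon+\min\Big\{\frac1q,\frac q\varepsilon\Big\}\Big)\lesssim\log^2\frac1\varepsilon+\varepsilon^{-1/2}.$$

The assertion follows from (12). □

*Remark 1* If Step 2 is omitted, we have the acceptance rule of [14], and Lemma 1 remains valid. By (6), $m_1\Delta_k\le c_k-c_{k+1}$ as long as $x^{k+1}$ is infeasible. Once $x^k$ is feasible, so are all later iterates, and $m_1\Delta_k\le p_k$. Hence $\sum\Delta_k\lesssim1$, which gives $O(\varepsilon^{-1})$ serious steps and $O(\varepsilon^{-3})$ calls.

We next let the proximal parameter depend on the accuracy.

**Theorem 3** *Assume (A), let $f$ and $c$ be $L$-Lipschitz, and take $\mu_\ell\equiv\varepsilon$. For every $\beta\in[0,\alpha_f]$, Algorithm 1 finds an $\varepsilon$-solution within $C\varepsilon^{-2}\log(1/\varepsilon)$ oracle calls, where $C$ depends only on $L,D,\sigma,m_1,m_2,\alpha_f,\alpha_c$.*

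*Proof* We use only estimates whose constants are independent of $\mu_\ell$. For $k<N$, Lemma 1 gives $\Delta_k\gtrsim r_k$, and step $k$ takes $\lesssim1/(\varepsilon r_k)$ calls. We must show that $\sum_{k<N}1/r_k\lesssim\varepsilon^{-1}\log(1/\varepsilon)$.

At a $c^+$-iteration, $r_j\lesssim c_j$. Hence $|u_j|\lesssim c_j$ and $c_j\gtrsim\varepsilon$. By (10), there are $\lesssim\log(1/\varepsilon)$ tails.

In each maximal block of steps outside tails, $u_k$ decreases. An objective step with $q<r_k\le2q$ has $|u_k|\le2\Lambda q$ and $p_k\gtrsim q$, so the block contains $\lesssim1$ such steps. Summing over $q=2^i\varepsilon$ and over the blocks gives the required bound for the objective steps.

Along a run, $c_k\le r_k\lesssim c_k-c_{k+1}$. So $c_k$ decreases geometrically, and the run contributes $\lesssim1/r_i$, where $i$ is its last step. If the run has a tail or $i=N-1$, we bound this by $1/\varepsilon$. Otherwise $r_{i+1}\le r_i$, and $i+1$ is an objective step, whose contribution has already been bounded. □

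When the feasible set is bounded and $U$ is finite, $D$ can be chosen independently of $\varepsilon$.

## 5 A worst-case example

We show that Theorem 2(i) cannot be improved under (M1)–(M3). Throughout this section, $\beta=0$, $U=+\infty$, $\mu_\ell\equiv1$, and the minimal model is used. We prescribe a trajectory in $\mathbb R^4$ and then add variables that make the algorithm follow it.

### 5.1 The trajectory

Choose positive constants $G$, $H$ and $K\ge50$, in this order, so that

$$m_2(G+7)<G,\qquad m_1(H+15+2G^2)<H,\qquad m_2(K+3H^2)<K-2. \tag{14}$$

Let $T$ be a large integer, $\tau=1/T$ and $\varepsilon=\tau^2$. Asymptotic notation refers to $T\to\infty$ and is uniform over the steps. For $z=(s,a,\xi,t)$, let

$$f^\circ(z)=\varepsilon s+\xi^+,\qquad c^\circ(z)=t-2\varepsilon^2.$$

Starting from $z^0=(0,0,0,K\varepsilon^2)$, repeat the following cycle. Move 3 is called *slow* and the others *special*. Each special step $k$ carries a number $\nu_k$.

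| Move | $d^k=z^{k+1}-z^k$ | $\nu_k$ |
|---|---|---|
| 1 | $(-\varepsilon/2,\ 0,\ H\varepsilon,\ -K\varepsilon^2)$ | $3H^2\varepsilon^2$ |
| 2 | $(\tau-K\varepsilon,\ \tau-K\varepsilon,\ -H\varepsilon,\ 0)$ | $(15+2G^2)\varepsilon$ |
| 3 ($T$ times) | $(-\varepsilon,\ 0,\ 0,\ 0)$ | |
| 4 | $(-\varepsilon,\ 0,\ 0,\ K\varepsilon^2)$ | $\varepsilon^3$ |
| 5 | $(-\varepsilon/2,\ 0,\ H\varepsilon,\ -K\varepsilon^2)$ | $3H^2\varepsilon^2$ |
| 6 | $(-K\varepsilon,\ -K\varepsilon,\ -H\varepsilon,\ G\tau)$ | $(15+2G^2)\varepsilon$ |
| 7 | $(-\varepsilon,\ (4K+3)\varepsilon-\tau,\ 0,\ K\varepsilon^2-G\tau)$ | $7\tau$ |

Move 6 is a spike. It allows move 7 to be accepted by (4), although move 7 undoes almost all the progress of the cycle towards the final point. Move 7 reduces $f^\circ$ by only $\varepsilon^2$, but for $\beta=0$ this keeps the spike out of the filter, so the cycle can recur.

A full cycle translates $z$ by $(2K+3)\varepsilon(-1,1,0,0)$. Let $Q=\lfloor2/((2K+3)\varepsilon)\rfloor$, and stop after the slow moves of cycle $Q$, at a point $\bar z$. Its first coordinate is $-2+o(1)$, and it minimizes $f^\circ$ over the set $Z$ of visited points. On $Z$,

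$$-2\le s\le\tau,\qquad|s+a|\le2\tau,\qquad0\le\xi\le H\varepsilon,\qquad0\le t\le G\tau.$$

In particular, $s$ and $a$ each vary by at most $3$.

Let $M_k=c^\circ$ if $c^\circ(z^k)>0$, that is, for moves 1, 5 and 7. Otherwise, let $M_k$ be the linearization of $f^\circ-f^\circ(z^k)$ at $z^k$, with slope zero for $\xi^+$ at $\xi=0$. For a special step, define

$$S_k(z)=M_k(z^{k+1})-2\nu_k-\frac{\langle2d^k+(1+\nu_k)\nabla M_k,\ z-z^{k+1}\rangle}{1-\nu_k}.$$

**Lemma 2** *For large $T$, every special step $k$ and every $z\in Z$ satisfy*
$$f^\circ(z^k)+S_k(z)+\nu_k<f^\circ(z).$$

*Proof* Drop the index $k$ from $M,d,\nu$, and write $z^{k+1}=z'=(s',a',\xi',t')$. After multiplication by $1-\nu$, the claim reads $\Phi<\nu(1-\nu)$, where

$$\Phi=2\langle d,z'-z\rangle+2M(z')-(1+\nu)M(z)-(1-\nu)\big(f^\circ(z)-f^\circ(z^k)\big).$$

For moves 1 and 5, we have $\xi'=H\varepsilon$ and $t'=0$, and

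$$\Phi=\nu\varepsilon(s-s')+2H^2\varepsilon^2-\tfrac32(1-\nu)\varepsilon^2-(1-\nu+2H\varepsilon)\xi-(1+\nu-2K\varepsilon^2)t\le2H^2\varepsilon^2+3\nu\varepsilon.$$

For moves 2 and 6, we have $M=f^\circ-f^\circ(z^k)$ on $Z$, $\xi'=0$, and $d=(b,b,-H\varepsilon,t')$ with $|b|\le\tau$. Hence

$$\Phi=2b(s'+a'-s-a)+2t'(t'-t)+2\varepsilon(s'-s)-2(1-H\varepsilon)\xi\le(14+2G^2)\varepsilon.$$

For move 4, $\Phi=2K\varepsilon^2(K\varepsilon^2-t)-(1-\nu)\xi\le2K^2\varepsilon^4$.

For move 7, the $a$-component of the inner product contributes at most $6\tau$, and all other terms are bounded above by $O(\varepsilon)$.

In each case the bound is below $\nu(1-\nu)$ for large $T$. □

### 5.2 The problem

Let $J=\lceil m_1/((2-m_1)\varepsilon^2)\rceil$. Introduce variables $v_1,v_2,\dots$ and assign them to the steps in chronological order. Each slow step receives $J$ variables, each special step $k$ receives one variable $v_{i(k)}$, and one last variable is left unassigned. Set

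$$f(z,v)=\max\Big\{f^\circ(z)+\max_iv_i,\ \ \max_{k\text{ special}}\big[f^\circ(z^k)+S_k(z)-v_{i(k)}\big],\ \ f^\circ(\bar z)\Big\},$$

$$c(z,v)=c^\circ(z)+\max_iv_i.$$

The term $\max_iv_i$ is the classical device of [13]. In case of ties, the oracle prefers the first term of $f$, the smallest maximizing index $i$, and slope zero for $\xi^+$. The starting point is $x^0=(z^0,0)$.

**Proposition 3** *For large $T$, the $z$-components of the serious iterates are exactly $z^0,z^1,\dots,\bar z$. Every serious step passes the filter test, and each slow step takes $J$ oracle calls.*

*Proof* We prove by induction that $x^k=(z^k,v^k)$, where the variable of each completed special step $j$ equals $-\nu_j$, those of completed slow steps equal $-1/J$, and all others vanish.

By Lemma 2, the first term of $f$ is active and $f=f^\circ$, $c=c^\circ$ at every point with $z\in Z$, $\max_iv_i=0$ and $v_{i(j)}\ge-\nu_j$ for all special $j$. In particular, the cut at $x^k$ is $M_k(z)+v_i$, where $v_i$ is the first unused variable.

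*The forbidden region.* Along the prescribed trajectory, only moves 1 and 5 are $c^+$-iterations. They start with $\xi=0$ and infeasibility $(K-2)\varepsilon^2$. Infeasible points are reached only by moves 4, 6 and 7. At these points $\xi=0$, and $s$ is smaller by more than $K\varepsilon$ than at the start of any earlier move 1 or 5. So the prescribed $x^{k+1}$ is outside $\mathcal F_k$.

It is also outside $\mathcal R_k$. Indeed, moves 1, 5 and 7 give $c_{k+1}<\alpha_cc_k$, and the other moves reduce $f$ from a feasible point.

*Slow steps.* Denote the variables of the step by $v_{i+1},\dots,v_{i+J}$. Suppose that the $j$th aggregate function is
$$M_k(z)+(v_{i+1}+\dots+v_{i+j})/j,$$
as it is for $j=1$. The candidate then has $z=z^{k+1}$ and these $j$ variables equal to $-1/j$. Moreover,

$$\delta_\ell=\tfrac12(\varepsilon^2+1/j),\qquad f(y^\ell)-f(x^k)=-\varepsilon^2>c(y^\ell).$$

Condition (4) fails, and (5) holds exactly when $j\ge J$. For $j<J$ we thus have a null step, with new cut $M_k(z)+v_{i+j+1}$. Both pieces of the next model vanish at $x^k$. So the next aggregate gradient is the shortest convex combination of their gradients, which is uniform over the $j+1$ variables. The $J$th candidate is therefore the prescribed point, and it is accepted.

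*Special steps.* The first candidate has $z=z^k-\nabla M_k$, $v_{i(k)}=-1$ and $\delta_\ell\ge1/2$. Each $\nabla M_j$ is within $\varepsilon$ of zero or of a coordinate vector. Also, $\nabla S_j=-\nabla M_j+o(1)$, and $M_j=o(1)$ on $Z$. So at this candidate, the term of $f$ belonging to the special step $j$ equals

$$\langle\nabla M_j,\nabla M_k\rangle-v_{i(j)}+o(1).$$

This is $\|\nabla M_k\|^2+1+o(1)$ for $j=k$, and at most $\|\nabla M_k\|^2+o(1)$ otherwise. The remaining terms of $f$, and $c$, are at most $o(1)$. Since $c_k$ and $f(x^k)$ are $o(1)$, conditions (4)–(6) all fail. The next model is

$$\max\{M_k(z)+v_{i(k)},\ S_k(z)-v_{i(k)}\}.$$

At $z=z^{k+1}$, $v_{i(k)}=-\nu_k$, both pieces equal $M_k(z^{k+1})-\nu_k$. Their gradients, weighted by $(1+\nu_k)/2$ and $(1-\nu_k)/2$, sum to $(-d^k,\nu_k)$. Hence the prescribed point solves (2), and

$$0<\delta_\ell\le c_k-M_k(z^{k+1})+\nu_k.$$

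It remains to check (4) or (5), using (14).

- Moves 1 and 5 have $c_k=(K-2)\varepsilon^2$ and $\delta_\ell\le(K+3H^2)\varepsilon^2$, so (4) holds.
- Move 7 has $c_k=(G-o(1))\tau$ and $\delta_\ell\le(G+7)\tau$, so (4) holds.
- Moves 2 and 6 have $p_k=(H+o(1))\varepsilon$ and $\delta_\ell\le p_k+(15+2G^2)\varepsilon$, so (5) holds.
- Move 4 has $p_k=\varepsilon^2$ and $\delta_\ell\le\varepsilon^2+\varepsilon^3$, so (5) holds.

This completes the induction. The final point is feasible and minimizes $f$ over the whole space. By (8), no further serious step occurs. □

**Theorem 4** *Let $m_1,m_2,\alpha_f,\alpha_c\in(0,1)$ be arbitrary. Run Algorithm 1 with $\beta=0$, $U=+\infty$, $\mu_\ell\equiv1$ and the minimal model. There is $\kappa>0$ such that, for every sufficiently large integer $T$ and $\varepsilon=T^{-2}$, some polyhedral problem of dimension $O(\varepsilon^{-7/2})$, with a suitable oracle and starting point, has the following properties.*

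(i) *Assumption (A) holds with $L=2$, $D=8$ and $\sigma=1$.*

(ii) *At least $\kappa\varepsilon^{-3/2}$ serious steps and $\kappa\varepsilon^{-7/2}$ oracle calls are made before any $\varepsilon$-solution is evaluated.*

(iii) *Every serious step passes the filter test, so the acceptance rules of [9] give the same run without calling restoration.*

*Proof* Take the problem above. All subgradients have norm at most $\sqrt2+o(1)$, and $c\le-1$ at the point with $z=(0,0,0,-1)$ and $v=0$. At the serious iterates, $\|z^k\|^2\le8+o(1)$ and

$$\|v^k\|^2\le49Q\varepsilon+O(Q\varepsilon^2)+QT/J\le\frac{98}{2K+3}+o(1)<1.$$

So $X$ can be the ball of radius $4$ about the origin.

The optimal value is $f^\circ(\bar z)=(-2+o(1))\varepsilon$. During the first $\lfloor Q/3\rfloor$ cycles, every evaluated point has $f\ge-2\varepsilon/3$, and so is not an $\varepsilon$-solution. These cycles contain $T\lfloor Q/3\rfloor$ slow steps, each taking $J$ calls. Since $T$, $Q$ and $J$ have orders $\varepsilon^{-1/2}$, $\varepsilon^{-1}$ and $\varepsilon^{-2}$, this proves (ii). Item (iii) is part of Proposition 3. □

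We close with two questions that remain open. Theorems 1–3 cover the bundle management of [9], but the example relies on discarding old cuts after serious steps, and we have not determined whether retaining them lowers the exponent. We also do not know whether the logarithms in Theorems 2(ii) and 3 are necessary.
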